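# Exact Tensor Factorization with Outlying Slabs: Sharp Thresholds and Efficient Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank-$R$ tensors of size $I\times J\times K$, $J\le K$, in which $s$ slabs carry gross additive errors and $m=I-s$ slabs are clean. Fu, Huang, Ma, Sidiropoulos and Bro proved that fitting as many slabs as possible identifies generic factors, provided that $R\le J+K-2$ and the clean slabs form a large enough majority. We determine exactly when this criterion succeeds. If the errors are arbitrary but do not depend on the factors, no majority is needed: at most one clean slab more than in the error-free problem suffices, whatever the value of $s$. If the errors may depend on the factors, exactly $s$ more are needed.

We also solve the criterion for ranks up to $JK/50$, in exact arithmetic. Errors of the first kind are corrected in time $(I/m)^{O(R/J)}\mathrm{poly}(I,J,K)$ when $m\ge R$ and $m/I\ge 50R/(JK)$. Errors of the second kind are corrected in polynomial time, up to the exact identifiability threshold, when $m\ge R^{\lceil 24R/J\rceil}$.

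## 1. Introduction

Parallel factor analysis (PARAFAC) writes a three-way array as a sum of rank-one terms. These terms are usually unique, so they can be read as sources, spectra or communities. Data are often acquired one matrix, or *slab*, at a time, and a failed measurement then spoils a whole slab.

Fu et al. [1] proposed to look for the rank-$R$ model that fits the most slabs. Their Claim 1 states that this criterion identifies generic factors if
$$
c_{\rm K}:=2R+2-\min\{J,R\}-\min\{K,R\}\le R
\quad\text{and}\quad m\ge s+c_{\rm K}. \tag{1}
$$
The proof rests on Kruskal's theorem [2], and (1) forces $R\le J+K-2$. The algorithm in [1] treats a smooth surrogate and has no recovery guarantee.

Several other results bear on this problem. Generic uniqueness is known well beyond Kruskal's range [3, 4]. Inserting it into the proof of [1] lowers $c_{\rm K}$, but still requires a clean majority.

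For computation, one can sample slabs until all the sampled ones are clean and then apply an error-free method [5, 6, 7]. This is efficient when a bounded number of slabs suffices, which [7] achieves for $R\le(1-\epsilon)(J+K)$ with $J,K$ comparable. The method of [8, 9] reaches ranks of order $JK$, but it uses $R$ clean slabs, so sampling costs at least $(I/m)^R$ trials on average.

One can also estimate the span of the clean slabs first. Hardt and Moitra [10] do this for $m/I>R/(JK)$ when the outliers are in general position, and [11] treats randomly perturbed outliers. Methods such as [12, 13] allow adversarial outliers, but assume quantitative spread or moment conditions on the inliers. They can be preferable when those conditions hold. Genericity, the only assumption in [1], does not imply them.

**Contributions:** We keep that assumption and improve Claim 1 of [1] in three ways.

- Theorem 1 gives necessary and sufficient conditions. For errors fixed independently of the factors, the required number of clean slabs does not grow with $s$, and is $O(1+R/J)$ for $R\le JK/16$.
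- Theorem 2 corrects such errors when the clean fraction is as small as $50R/(JK)$. Up to a constant this is the fraction in [10], but no general position is assumed of the errors. The sampling exponent falls from $R$ to $O(1+R/J)$.
- Theorem 3 gives a polynomial-time algorithm against errors chosen with full knowledge of the factors. With enough slabs it attains the threshold of Theorem 1.

*Notation:* The columns of $B$ and $C$ are $b_r$ and $c_r$. We identify $bc^T$ with $b\otimes c$, and $\langle\cdot\rangle$ denotes linear span. For vector spaces $E,F$, a linear form $\phi\in E^*$ and a vector $z\in E$, we extend
$$
\phi(b\otimes c)=\phi(b)c,\qquad z\wedge(b\otimes c)=(z\wedge b)\otimes c
$$
linearly to $E\otimes F$. For $V\subseteq E\otimes F$, the span of all $z\wedge v$ with $v\in V$ is $E\wedge V\subseteq\Lambda^2E\otimes F$. The symbol $\perp$ denotes an annihilator.

## 2. Preliminaries on PARAFAC

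All spaces are real, $2\le J\le K$ and $R\ge2$. Put
$$
u_r=b_r\otimes c_r,\qquad U=\langle u_1,\dots,u_R\rangle .
$$
The $i$th slab of the model with factors $(A,B,C)$ is $\sum_rA(i,r)u_r$.

A property is *generic* if it holds outside a Lebesgue null set. It then holds with probability one under every absolutely continuous distribution of the factors. We often use that a matrix with polynomial entries has generically constant rank, and that this rank is locally constant at a generic point. Dimensions of sets are semialgebraic dimensions.

Let $t_\star$ be the least $t$ such that the $R$-term decomposition of a $t\times J\times K$ tensor with generic factors is unique up to permutation and scaling. We assume $t_\star<\infty$. Then the $u_r$ are generically independent, since otherwise $A$ could be altered. Uniqueness therefore holds for all $t\ge t_\star$. Counting dimensions gives $R(t_\star+J+K-2)\le t_\star JK$. Hence $R<JK$ and
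$$
t_\star\ \ge\ \kappa:=\frac{R(J+K-2)}{JK-R}.
$$

For a format $2\le n_1\le n_2\le n_3$, generic uniqueness holds in either of the following cases:

- $R\le(n_1+1)(n_2+1)/16$, by [3];
- $n_1\ge4$ and $R\le n_1n_2n_3/(n_1+n_2+n_3-2)-n_3$, by [4, Corollary 6.2].

These complex statements imply the real ones. The first gives
$$
t_\star\le\max\{2,\lceil16R/J\rceil\}\qquad\text{for }R\le JK/16. \tag{2}
$$

As in [5], our algorithms use exact real arithmetic, continuous random draws and roots of univariate polynomials. We need one known subroutine.

**Fact 1** ([9, Corollary 3]). *If $R\le(n_1-1)(n_2-1)/4$, then $R$ generic rank-one $n_1\times n_2$ matrices can be recovered, up to order and scale, from any basis of their span in polynomial time.*

## 3. A Closer Look at Motivating Examples

### 3.1 A Repeated Artifact

Suppose that every error is a multiple of one matrix, such as a scattering pattern in fluorescence data. All slabs then lie in a space of dimension $R+1$, so the outliers are far from general position. On the other hand, we have a small space that contains all the $u_r$. Our algorithms begin by constructing such a space for arbitrary errors.

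### 3.2 A Faulty Channel

Suppose that the errors span $z\otimes\mathbb R^K$ for one vector $z$. The span of the data then contains $(b_r+\tau z)\otimes c_r$ for every $r$ and $\tau$. Searching it for rank-one matrices cannot identify any $b_r$. Directions such as $z$ must be removed, and the lost coordinates restored from a few clean slabs.

## 4. Problem Formulation

Following [1], we observe
$$
X_i=\sum_{r=1}^RA(i,r)u_r+O_i,\qquad i=1,\dots,I.
$$
Let $\mathcal N=\{i:O_i\ne0\}$ have size $s$, and let its complement $\mathcal N_c$ have size $m$. The criterion is
$$
\min_{A',B',C'}\ \#\Big\{i:\ X_i\ne\sum_{r=1}^RA'(i,r)\,b_r'\otimes c_r'\Big\}. \tag{3}
$$
It *succeeds* if, for every minimizer, $(A'(\mathcal N_c,:),B',C')$ equals $(A(\mathcal N_c,:),B,C)$ up to a common permutation and scaling.

The order of quantifiers matters.

- **Fixed errors** are arbitrary matrices chosen before the factors. The exceptional null set may depend on them. This covers all random errors independent of the factors.
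- **Adaptive errors** are chosen, together with their positions, after the factors. One null set must serve for all choices. Replacing a slab outright belongs to this case.

The proof in [1] applies to both kinds. Their true thresholds are very different.

**Theorem 1.**

*(a) For any fixed errors with $s\ge1$, criterion (3) succeeds for generic factors if and only if*
$$
m\ge t_\star\quad\text{and}\quad m>\kappa .
$$
*In particular, $t_\star+1$ clean slabs suffice for every $s$.*

*(b) Criterion (3) succeeds for generic factors against all adaptive errors on $s$ slabs if and only if $m\ge s+t_\star$.*

The proof is in Appendix A. Sufficiency in (b) is the counting argument of [1], with $t_\star$ in place of $c_{\rm K}$. Since $t_\star\le c_{\rm K}$ whenever $c_{\rm K}\le R$, the theorem contains (1).

For example, let $J=K=100$, $R=150$ and $I=1000$. Section 2 gives $4\le t_\star\le6$ and $\kappa<4$. Condition (1) asks for 551 clean slabs. Against fixed errors, six suffice.

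## 5. Basic Algorithmic Framework

From now on, assume
$$
64\le J\le K,\qquad 2\le R\le JK/50,\qquad m\ge R. \tag{4}
$$
The algorithms are given $R$ and $m$. The first step encloses $U$ in a small known space. Submodular minimization was also used for subspace recovery in [10].

**Lemma 1.** *Let $y_1,\dots,y_I$ be vectors. Suppose that those indexed by $\mathcal N_c$ span a space of known dimension $n\le m$, and that any $n$ of them are independent. In polynomial time, using rank evaluations, one can find $S\supseteq\mathcal N_c$ with $\dim\langle y_i:i\in S\rangle\le nI/m$.*

*Proof:* The function $h(S)=m\dim\langle y_i:i\in S\rangle-n|S|$ is submodular. It is nonnegative on subsets of $\mathcal N_c$, and $h(\mathcal N_c)=0$. Thus
$$
h(S\cup\mathcal N_c)\le h(S)+h(\mathcal N_c)-h(S\cap\mathcal N_c)\le h(S).
$$
A minimizer of largest size therefore contains $\mathcal N_c$. It is found by minimizing the submodular function $h(S)-|S|/(I+1)$, which takes polynomial time [14]. The bound follows from $h(S)\le0$. ∎

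Next, let $V\subseteq E\otimes F$ be any space containing matrices $u_r=b_r\otimes c_r$. Define
$$
V^{(2)}=\ker\big(\wedge:E\otimes V\to\Lambda^2E\otimes F\big).
$$
Viewed as linear maps $G:E^*\to V$, its elements are characterized by
$$
\phi(G(\chi))=\chi(G(\phi))\qquad\text{for all }\phi,\chi\in E^*. \tag{5}
$$
Put $V_\chi=\{G(\chi):G\in V^{(2)}\}$. Since $b_r\otimes u_r\in V^{(2)}$, we have $u_r\in V_\chi$ whenever $\chi(b_r)\ne0$.

Call $r$ *visible* if $u_r\notin V_\chi$ for generic $\chi\in b_r^\perp$. Membership is a comparison of two ranks. Hence, if $r$ is invisible, then $u_r\in V_\chi$ for generic $\chi\in b_r^\perp$.

Visible components can be read from a matrix pencil, in the spirit of simultaneous diagonalization [15]. A clean slab rejects the spurious eigenvalues.

**Lemma 2.** *Let the $b_r$ be pairwise independent. Let $x=\sum\alpha_ru_r$ and $x'=\sum\alpha_r'u_r$, where all $\alpha_r\ne0$ and the ratios $\alpha'_r/\alpha_r$ are distinct. From $V,x,x'$ one can compute, for every visible $r$, the vector $b_r$ up to scale and a linear form $f_r$ with $f_r(u_q)=\delta_{rq}/\alpha_r$. This takes polynomial time and succeeds with probability one.*

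*Proof:* Draw Gaussian $\phi,\psi\in E^*$. Almost surely the numbers $\mu_r=\psi(b_r)/\phi(b_r)$ are distinct, and $\psi-\mu_r\phi$ is generic in $b_r^\perp$.

If $\mu\notin\{\mu_1,\dots,\mu_R\}$, then $V_{\psi-\mu\phi}$ contains every $u_q$. If $\mu=\mu_r$, it contains every $u_q$ with $q\ne r$. Consequently,
$$
\{\mu:\ x\notin V_{\psi-\mu\phi}\}=\{\mu_r:\ r\text{ visible}\}.
$$

Let $M(\mu)$ be the matrix of $G\mapsto G(\psi-\mu\phi)$, and let $\varrho$ be its generic rank. The matrix $[M(\mu)\ \ x]$ has rank at most $\varrho$ for generic $\mu$, hence for all $\mu$. So $M(\mu)$ has rank below $\varrho$ at each required value. We find these values by testing the roots of one nonzero $\varrho\times\varrho$ minor.

At each value found, choose $f_r$ vanishing on $V_{\psi-\mu_r\phi}$ with $f_r(x)=1$. Then $f_r(u_q)=\delta_{rq}/\alpha_r$, and the number $f_r(x')=\alpha_r'/\alpha_r$ labels the component.

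Do this for $\dim E-1$ independent draws of $\psi$, keeping $\phi$, and match the values by their labels. This gives the coordinates of $b_r/\phi(b_r)$ in a basis. ∎

Call a triple $(P,Q,V)$ *usable* if the following hold:

1. $P:\mathbb R^J\to E$ and $Q:\mathbb R^K\to F$ are surjections from a finite collection that does not depend on the factors, and $\dim E\ge\lfloor J/2\rfloor$.
2. $V\subseteq E\otimes F$ contains every $Pb_r\otimes Qc_r$.
3. At most $K$ indices are invisible in $V$.

Set $p=\lceil9R/J\rceil+1$.

**Lemma 3.** *For generic factors, $B$ and $C$ can be computed from a usable triple and any $p$ clean slabs, in polynomial time and with probability one.*

*Proof:* Let $a_r\in\mathbb R^p$ be the part of $A(:,r)$ belonging to these slabs. Apply Lemma 2 with two of the matrices $PX_iQ^T$. Evaluating $f_r$ on all $p$ of them gives $a_r$ up to scale. Thus we know $a_r\otimes Pb_r$ up to scale for every visible $r$.

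The data also contain the matrices
$$
Y_k=\sum_rC(k,r)\,a_r\otimes Pb_r,\qquad k=1,\dots,K.
$$
The columns of $C$ at the invisible indices are independent, because there are at most $K$ of them. The $Y_k$ and the known terms therefore span exactly $\langle a_r\otimes Pb_r:1\le r\le R\rangle$.

These rank-one matrices are generic, and
$$
(p-1)(\dim E-1)\ge\frac{9R}{J}\cdot\frac{J-3}{2}\ge4R.
$$
Fact 1 recovers all of them. Expanding the $Y_k$ in this basis gives $C$. Finally, the $a_r\otimes c_r$ are independent since $pK\ge R$, so the $p$ original slabs give $B$ by a linear system. ∎

> **Algorithm 1: Recovery**
>
> 1. Compute a list of triples, at least one of which is usable.
> 2. For each triple, make $\lceil(I/m)^{2p}\ln(1/\delta)\rceil$ trials. In each trial, choose $p$ distinct slabs uniformly and run Lemma 3. Discard runs that fail or exceed its time bound.
> 3. Return the candidate $(B',C')$ whose rank-one terms span the most slabs, together with the coefficients of those slabs.

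By (4), $p-1\le R/2\le m/2$. A trial therefore uses only clean slabs with probability
$$
\prod_{k=0}^{p-1}\frac{m-k}{I-k}\ \ge\ (1+2s/m)^{-p}\ \ge\ (m/I)^{2p}.
$$
So the true factors are among the candidates with probability at least $1-\delta$. They are then returned whenever criterion (3) succeeds. Note that $2p\le18R/J+4$.

It remains to carry out Step 1. For fixed errors, we remove the harmful directions of Section 3.2 as follows. Quotients are realized as orthogonal complements.

> **Algorithm 2: Pruning**
>
> Apply Lemma 1 to $y_i=X_i$. Set $V=\langle X_i:i\in S\rangle$, $E=\mathbb R^J$ and $F=\mathbb R^K$. Repeat:
>
> 1. Draw Gaussian $b\in E$ and $c\in F$. For a subspace $V'$, write
> $$Z(V')=\{z\in E:\ (z\wedge b)\otimes c\in E\wedge V'\}.$$
> 2. Draw rank-one matrices $v_1,v_2,\dots$ with Gaussian factors, and put $V_k=V+\langle v_1,\dots,v_k\rangle$. Take the first $k\ge0$ with $Z(V_k)=Z(V_{k+1})$, and call this space $Z$.
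> 3. If $Z=\langle b\rangle$, return $V$ and the accumulated quotient maps $P,Q$. Otherwise replace $E$ by $E/Z$, $F$ by $F/\langle c\rangle$, and $V$ by its image.

**Theorem 2.** *Assume (4) and $m/I\ge50R/(JK)$. For any fixed errors and generic factors, Algorithms 1 and 2 recover $B$, $C$ and $A(\mathcal N_c,:)$ with probability at least $1-\delta$, where $0<\delta\le1/2$. The running time is*
$$
(I/m)^{18R/J}\,\mathrm{poly}(I,J,K)\,\ln(1/\delta).
$$

The proof is in Appendix B.

**Remark 1.** Fix any $\alpha>0$. If $R=O(J\log J)$ and $J$ is large, Theorem 2 gives polynomial-time recovery from $\max\{R,\alpha I\}$ clean slabs. Both the rank and the outlier fraction can thus lie outside the range in which (1) gives identifiability.

## 6. Extension: Adaptive Errors

Pruning relies on the errors being independent of the factors. Against adaptive errors, we instead make $\dim(V/U)$ so small that pruning is unnecessary. We use tensor powers of the data, as in [11], and pass to a tangent space at a data point, as in [16].

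**Lemma 4.** *Let $d\ge1$ and $m\ge\binom{R+d-1}{d}$. For generic factors and all errors, one can compute subspaces $V(1),\dots,V(I)$ in time $\mathrm{poly}(I,J,K)$ such that, for some $i$,*
$$
U\subseteq V(i),\qquad \dim(V(i)/U)\le\frac sm\cdot\frac{R+d-1}{d}.
$$

*Proof:* Products below are symmetric tensor products. Put $n=\binom{R+d-1}{d}$. The $d$th powers of elements of $U$ span $\mathrm{Sym}^dU$, so any $n$ clean powers $X_i^d$ are generically independent. Lemma 1 gives a space $L\supseteq\mathrm{Sym}^dU$ with $\dim(L/\mathrm{Sym}^dU)\le ns/m$. Define
$$
V(i)=\{M\in\mathbb R^{J\times K}:\ X_i^{d-1}M\in L\}.
$$
Fix a complement $U'$ of $U$. For clean $i$ we have $V(i)=U\oplus(V(i)\cap U')$.

Choose $n'=\binom{R+d-2}{d-1}$ clean indices. Their powers $X_i^{d-1}$ are independent. Hence the spaces $X_i^{d-1}(V(i)\cap U')$ form a direct sum inside $\mathrm{Sym}^{d-1}U\otimes U'$. This sum lies in $L$ and meets $\mathrm{Sym}^dU$ trivially. One summand therefore has dimension at most $ns/(n'm)$, which is the stated bound.

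The powers need not be formed. With $\bullet$ denoting the Euclidean inner product,
$$
(X^{d-1}M)\bullet Y^d=(X\bullet Y)^{d-1}(M\bullet Y),
$$
and, for $d\ge2$,
$$
\|X^{d-1}M\|^2=\tfrac1d\|X\|^{2d-2}\|M\|^2+\tfrac{d-1}{d}\|X\|^{2d-4}(X\bullet M)^2 .
$$
These formulas give the Gram matrices needed in Lemma 1. They also give the squared distance from $X_i^{d-1}M$ to $L$ as a quadratic form in $M$, whose kernel is $V(i)$. Since $d\le n\le I$, the exponent of the running time does not depend on $d$. ∎

In Step 1 of Algorithm 1 we now list the triples $(P,\mathrm{Id},PV(i))$, where $P$ keeps the first $\lfloor J/2\rfloor$ rows.

**Theorem 3.** *Assume (4), and let $d\ge1$ be an integer with*
$$
m\ge\binom{R+d-1}{d},\qquad \frac sm\le\frac{dJ}{17(R+d-1)}. \tag{6}
$$
*For generic factors and all adaptive errors, this version of Algorithm 1 runs in time $\mathrm{poly}(I,J,K)\ln(1/\delta)$, with an absolute exponent. Its candidates include $(B,C)$ with probability at least $1-\delta$, where $0<\delta\le1/2$. If also $m\ge s+t_\star$, it then returns $B$, $C$ and $A(\mathcal N_c,:)$.*

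*In particular, under (4) and $m\ge R^{\lceil24R/J\rceil}$, polynomial-time recovery holds on the entire range $m\ge s+t_\star$ of Theorem 1(b).*

The proof is in Appendix C. Its main step shows that *every* space containing $U$ with at most $J/17$ extra dimensions gives a usable triple.

**Remark 2.** For $d=1$, condition (6) reads $m\ge R$ and $s/m\le J/(17R)$. This is a constant outlier fraction when $R=O(J)$. By comparison, sampling $R$ clean slabs takes polynomial time only when $s/m=O(\log(IJK)/R)$, in the range $s\le m$.

## 7. Conclusion

We expressed both identifiability thresholds of criterion (3) exactly in terms of the error-free number $t_\star$. A clean majority is necessary only when the errors depend on the factors. We also gave recovery algorithms for ranks proportional to $JK$.

The results concern exact data and exact arithmetic, and the constants are not optimized. The running time in Theorem 2 and the number of slabs needed to reach the threshold in Theorem 3 are exponential in $R/J$. We have not shown that either dependence is necessary.

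## Appendix

### A. Proof of Theorem 1

**Sufficiency in (a).** We use the known principle that a proper secant variety with an irreducible symmetry group has no nonzero translation symmetry; see [17].

Fix a set $S$ of $m$ indices that meets $\mathcal N$. Let $T_S$ and $O_S\neq0$ be the model and the error restricted to $S$. Let $\Sigma$ be the real Zariski closure of the set of $m\times J\times K$ tensors of rank at most $R$. Since $m>\kappa$,
$$
\dim\Sigma\le R(m+J+K-2)<mJK .
$$

Suppose that $T_S+O_S\in\Sigma$ on a non-null set of factors. Each equation of $\Sigma$ then gives a polynomial in the factors that vanishes identically. Taking closures, $\Sigma+O_S\subseteq\Sigma$.

The set $H=\{Y:\Sigma+Y\subseteq\Sigma\}$ is closed under addition. It is closed under scalar multiplication because $\lambda\Sigma=\Sigma$ for $\lambda\ne0$. It is also invariant under invertible maps in each mode. Invertible matrices span all matrices, so $H$ is invariant under all linear maps in each mode. Such maps send $O_S\in H$ to every coordinate tensor. Thus $H$ is the whole space. This contradicts $H\subseteq\Sigma$, which holds because $0\in\Sigma$.

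There are finitely many sets $S$. Generically, therefore, no model fits $m$ slabs that include an outlying one. A minimizer fits at least $m$ slabs, so it fits exactly the clean ones. Since $m\ge t_\star$, it is the true model.

**Necessity in (a).** The matrices that lie in $U$ for generic $(B,C)$ form an invariant subspace of dimension at most $R<JK$. By the argument just given, this subspace is zero. Membership is a comparison of ranks, so generically $O_i\notin U$ for all $i\in\mathcal N$. The true $(B,C)$ can then fit only the $m$ clean slabs. Hence the criterion fails whenever an incorrect model fits $m$ slabs.

If $m<t_\star$, the clean slabs have an incorrect decomposition on a non-null set of factors.

The remaining case is $m=t_\star=\kappa$. By uniqueness, the tensors of rank at most $R$ with $m$ slabs form a semialgebraic set of dimension $R(m+J+K-2)=mJK$. Its interior is a nonempty open cone. Take $S$ as above and factors with $T_S$ in this cone. After multiplying $A$ by a large scalar, $T_S+O_S$ lies in the cone too, and this persists on an open set of factors. A decomposition of $T_S+O_S$ fits $m$ slabs, at least one of which is outside $U$.

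**Sufficiency in (b).** Generically, every set of $t_\star$ model slabs has a unique decomposition. A minimizer fits at least $m$ slabs, of which at least $m-s\ge t_\star$ are clean. It therefore has the true $B$ and $C$. Being optimal, it fits all clean slabs, and independence of the $u_r$ determines their coefficients.

**Necessity in (b).** Suppose $t=\max\{m-s,0\}<t_\star$. On a non-null set of factors, an inequivalent pair $(B',C')$ fits $t$ clean slabs. Let $U'$ be the span of its rank-one terms. Replacing redundant terms by generic ones, we may assume $\dim U'=R$.

If $U'\ne U$, choose all outlying slabs in $U'\setminus U$. If $U'=U$, choose them outside $U$. In both cases $(B,C)$ fits only $m$ slabs, while $(B',C')$ fits at least $m$. ∎

### B. Proof of Theorem 2

By (2) and (4), $t_\star\le R\le m$ and $\kappa<R$. Criterion (3) therefore succeeds by Theorem 1. It suffices to show that Algorithm 2 returns a usable triple in polynomial time.

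Initially,
$$
V=U+W,\qquad W=\langle O_i:i\in S\rangle,\qquad\dim V\le RI/m\le JK/50.
$$
There are finitely many possible $S$. We analyze each separately and discard the union of the null sets, so $W$ may be regarded as fixed. We argue almost surely in the factors and the random draws together, and Fubini's theorem then gives the stated form.

In any round, put $g=\dim Z-1$. The spaces $Z(V_k)$ contain $b$ and increase with $k$, so the selected $k$ is at most $g$.

**Step 1: the quotients do not depend on the factors.** Suppose this is true of the earlier rounds. Then the current image of $W$ is fixed, and the current images of the $u_r$ are generic rank-one matrices. Condition also on the current $b,c$. For rank-one matrices $y_i$, write
$$
\zeta_l(y_1,\dots,y_l)=Z(W+\langle y_1,\dots,y_l\rangle).
$$
Each $\zeta_l$ has a generic dimension, so the selected $k$ is almost surely constant. For $l=R+k$, the generic dimensions of $\zeta_l$ and $\zeta_{l+1}$ agree. By inclusion, generically
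$$
\zeta_l(y_1,\dots,y_l)=\zeta_{l+1}(y_1,\dots,y_{l+1})=\zeta_l(y_2,\dots,y_{l+1}).
$$
After $l$ such shifts, $\zeta_l(y_1,\dots,y_l)=\zeta_l(y_{l+1},\dots,y_{2l})$. Thus $\zeta_l$ is constant almost everywhere. So $Z$ depends only on $W$ and on the draws of $b,c$.

**Step 2: few dimensions are removed.** Consider a round with $g\ge1$. Write $j=\dim E$, $j'=\dim F$ and $L=E\wedge V_k$. Then
$$
\dim L\le\dim(E\wedge V)+gj.
$$
For each fixed $k$, the pair $(b,c)$ is independent of $V_k$. Almost surely, the linear system defining $Z$ therefore has constant rank near $(b,c)$, and its kernel varies continuously there.

Given $z\in Z$, $e\in E$ and $f\in F$, we can thus choose $z(\tau)\to z$ as $\tau\to0$ with
$$
\big(z(\tau)\wedge(b+\tau e)\big)\otimes(c+\tau f)\in L.
$$
Reduce modulo $b$ and $c$, divide by $\tau^2$, and let $\tau\to0$. The image of $L$ in $\Lambda^2(E/\langle b\rangle)\otimes(F/\langle c\rangle)$ is seen to contain
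$$
\big((Z/\langle b\rangle)\wedge(E/\langle b\rangle)\big)\otimes(F/\langle c\rangle).
$$
This space has dimension $g(2j-3-g)(j'-1)/2$, which is at least $g(j-2)(j'-1)/2$ because $g\le j-1$. It vanishes on passing to $E/Z$.

If $j\ge J/2$ and $j'\ge3K/4$, the round therefore lowers $\dim(E\wedge V)$ by at least
$$
g\Big(\frac{(j-2)(j'-1)}2-j\Big)
\ge gJK\Big(\frac12\cdot\frac{15}{32}\cdot\frac{47}{64}-\frac1{64}\Big)
\ge\frac{gJK}{7}.
$$
Initially $\dim(E\wedge V)\le J^2K/50$. So the sum of $g$ over such rounds is at most $7J/50$.

Each round lowers $j$ by $g+1\le2g$ and lowers $j'$ by $1\le g$. By induction, $j\ge0.72J$ and $j'\ge0.86K$ throughout, and there are at most $J$ rounds. Each round consists of polynomial-size linear algebra.

**Step 3: all indices are visible at the end.** Condition on the draws of $b,c$ in the earlier rounds. Stopping means that $Z(W+\langle u_1,\dots,u_R\rangle)$ has generic dimension one as a function of $(u_1,\dots,u_R,b,c)$. By monotonicity, the same holds with $R-1$ generic terms.

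Put $V^-=W+\langle u_q:q\ne r\rangle$, and use $(b_r,c_r)$ as the generic pair $(b,c)$. We obtain
$$
z\wedge u_r\in E\wedge V^-\quad\Longrightarrow\quad z\in\langle b_r\rangle .
$$
In particular, $u_r\notin V^-$.

Write any $G\in V^{(2)}$ as $z\otimes u_r+G^-$ with $G^-\in E\otimes V^-$. Since $\wedge G=0$, the implication gives $z\in\langle b_r\rangle$. Hence $V_\chi\subseteq V^-$ for all $\chi\in b_r^\perp$, and $r$ is visible. ∎

### C. Proof of Theorem 3

Put $j=\lfloor J/2\rfloor$, $w=\lfloor j/8\rfloor$, $E=\mathbb R^j$ and $F=\mathbb R^K$. In Steps 1–4, the symbols $B,b_r,u_r,U$ refer to the first $j$ rows. By (4),
$$
j\le K/2,\qquad R\le jK/20,\qquad J/17\le j/8 .
$$
By Lemma 4 and (6), one listed space $V$ satisfies $U\subseteq V$ and $\dim(V/U)\le w$. We show that, for generic $(B,C)$, every such $V$ has fewer than $K$ invisible indices. We may assume that any at most $j$ columns of $B$ are independent, and likewise any at most $K$ columns of $C$.

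**Step 1: independence in all small quotients.** The following holds for generic $(B,C)$.

> **(G1)** Let $B_0\subseteq E$ be any subspace with $\dim B_0\le w$, and let $S$ be any set of at most $w$ indices. Let bars denote images in $\bar E=E/B_0$ and $\bar F=F/\langle c_r:r\in S\rangle$. If $\omega_r\in\bar E\wedge\bar b_r$ and $\sum_{r\notin S}\omega_r\otimes\bar c_r=0$, then $\omega_r=0$ for all $r\notin S$.

To prove it, fix $B$, $S$ and the $c_r$ with $r\in S$. We bound the dimension of the set of bad tuples $(\bar c_r)_{r\notin S}$.

Consider a nontrivial relation. Let $\Omega=\langle\omega_r\rangle$ and $k=\dim\Omega$. Since $K-w\ge j$, more than $j$ of the $\omega_r$ are nonzero. The corresponding $\bar b_r$ span $\bar E$.

The space $\Omega$ has a basis of $k$ decomposable elements, so $\Omega\subseteq\Lambda^2E_1$ for some $E_1$ with $\dim E_1\le2k$. Each nonzero $\omega_r$ forces $\bar b_r\in E_1$. Thus
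$$
k\ge(j-w)/2\ge7j/16. \tag{7}
$$

If the $\bar b_r$ with $r\in T$ are independent, then
$$
\sum_{r\in T}\dim\big(\Omega\cap(\bar E\wedge\bar b_r)\big)\le2k. \tag{8}
$$
Indeed, extend these vectors to a basis and order the basic wedges. The nonzero elements of $\Omega$ have exactly $k$ leading wedges. Those arising from the $r$th intersection contain $\bar b_r$, and each wedge contains only two basis vectors.

Any $l\le j$ indices include at least $l-w$ with independent $\bar b_r$. Removing such sets greedily splits the indices into at most $R/(j-w)+1$ independent sets and at most $w$ leftover indices.

Now count the parameters of $(B_0,(\omega_r))$ for a given $k$:

- $B_0$ takes at most $wj$ parameters.
- A basis of $\Omega$ chosen among the $\omega_r$ takes at most $kj$.
- Each remaining $\omega_r$ lies in $\Omega\cap(\bar E\wedge\bar b_r)$. By (8), together they take at most $2k(R/(j-w)+1)+wj$.

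For fixed $(B_0,(\omega_r))$, the map $(\bar c_r)\mapsto\sum\omega_r\otimes\bar c_r$ is onto $\Omega\otimes\bar F$. The relation therefore imposes at least $k(K-w)$ independent linear conditions. The bad set has codimension at least
$$
k\Big(K-w-j-\frac{2R}{j-w}-2\Big)-2wj
\ \ge\ kK\Big(\frac7{16}-\frac4{35}-\frac1{32}-\frac27\Big)>0 .
$$
Here we used $K\ge64$ and $2wj\le j^2/4\le2kK/7$, which follows from (7). Only finitely many discrete choices were made, so (G1) follows.

**Step 2: elements of $U$ with many terms have large rank.** The following also holds generically.

> **(G2)** If $\alpha\in\mathbb R^R$ has at least $K$ nonzero entries, then $\sum\alpha_ru_r$ has rank greater than $4w$.

For fixed $C$ and such an $\alpha$, the linear map $B\mapsto B\,\mathrm{Diag}(\alpha)C^T$ is onto $E\otimes F$. The matrices of rank at most $4w$ have codimension
$$
(j-4w)(K-4w)\ge3jK/8>R .
$$
Letting $\alpha$ vary therefore still leaves a null set of bad $B$.

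**Step 3: the structure of $V^{(2)}$.** Assume (G1) and (G2), and let $\pi:V\to V/U$ be the quotient map. Choose $G_*\in V^{(2)}$ for which $\pi G_*:E^*\to V/U$ has maximal rank. Write its kernel as $B_0^\perp$, so that $\dim B_0\le w$. Put
$$
S=\{r:b_r\in B_0\},\qquad C_0=\langle c_r:r\in S\rangle,\qquad V_0=V\cap(B_0\otimes F+E\otimes C_0).
$$
Then $|S|\le w$, and $V_0$ is the kernel of $V\to\bar E\otimes\bar F$.

The $\bar u_r$ with $r\notin S$ are independent: wedge a relation with a vector parallel to none of these $\bar b_r$, and apply (G1). Hence
$$
U\cap V_0=\langle u_r:r\in S\rangle . \tag{9}
$$

We claim that every $G\in V^{(2)}$ can be written as
$$
G=G^0+\sum_{r\notin S}\lambda_r\,b_r\otimes u_r,\qquad G^0\in V^{(2)},\quad G^0(B_0^\perp)\subseteq V_0. \tag{10}
$$

First suppose that $G(B_0^\perp)\subseteq U+V_0$. The image of $G$ in $\bar E\otimes\bar E\otimes\bar F$ then has the form $\sum_{r\notin S}z_r\otimes\bar u_r$. Its wedge is zero, so (G1) gives $z_r=\lambda_r\bar b_r$. This proves (10) for such $G$.

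In particular, (10) holds for $G_*$, and $G_*^0(B_0^\perp)\subseteq U\cap V_0$. For $\phi\in B_0^\perp$ and any $\chi$, equations (5) and (9) give
$$
\phi(G_*^0(\chi))=\chi(G_*^0(\phi))\in C_0 .
$$
Thus $G_*^0(\chi)\in V_0$, and the whole image of $G_*$ lies in $U+V_0$.

For arbitrary $G$ we use Flanders' observation [18] that $\pi G(B_0^\perp)\subseteq\operatorname{im}(\pi G_*)$. Otherwise $\pi(G_*+\tau G)$ would have larger rank than $\pi G_*$ for small $\tau\ne0$. Hence $G(B_0^\perp)\subseteq U+V_0$, which proves (10) in general.

**Step 4: counting invisible indices.** Choose generic $\phi_1,\phi_2\in E^*$, and put
$$
C_1=C_0+\phi_1(V_0)+\phi_2(V_0).
$$
Since $\dim(V_0/(U\cap V_0))\le w$, equation (9) gives $\dim C_1\le3w$.

Let $r$ be invisible. The form $\chi_r=\phi_2-\frac{\phi_2(b_r)}{\phi_1(b_r)}\phi_1$ is generic in $b_r^\perp$, so $G(\chi_r)=u_r$ for some $G\in V^{(2)}$. By (10),
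$$
y_r:=G^0(\chi_r)=u_r-\sum_{q\notin S}\lambda_q\chi_r(b_q)u_q
$$
lies in $U$ and has $r$th coefficient one. For $\phi\in B_0^\perp$,
$$
\phi(y_r)=\chi_r(G^0(\phi))\in\chi_r(V_0)\subseteq C_1 .
$$
Thus every $y_r$ lies in $B_0\otimes F+E\otimes C_1$, all of whose elements have rank at most $4w$.

A generic combination of the $y_r$ has a nonzero coefficient at every invisible index. By (G2), there are fewer than $K$ such indices. The triple is therefore usable.

**Step 5: running time and threshold.** By (6),
$$
(I/m)^{18R/J}\le\exp\Big(\frac{18Rs}{Jm}\Big)\le\exp\Big(\frac{18}{17}\cdot\frac{dR}{R+d-1}\Big)\le4^{\min\{d,R\}}\le4I^2 .
$$
The last inequality uses $I\ge\binom{R+d-1}{d}\ge2^{\min\{d,R-1\}}$. So Algorithm 1 makes polynomially many trials.

None of the generic conditions used depends on the errors. By Section 5, the true pair is a candidate with probability at least $1-\delta$. By Theorem 1(b), it is selected when $m\ge s+t_\star$.

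For the last assertion, take $d=\lceil24R/J\rceil$. Then $\binom{R+d-1}{d}\le R^d\le m$. Also $d(J-17)\ge24R\cdot\frac{47}{64}>17R$, so $dJ\ge17(R+d-1)$. Condition (6) therefore holds for every $s\le m$. ∎
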